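\documentclass[aip,cha,reprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pin}{\phi_{\rm in}}
\newcommand{\pout}{\phi_{\rm out}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Chaotic mixed oscillations at arbitrarily weak adaptivity in two slowly adapting phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Kuramoto oscillators with adaptive coupling can alternate between librations and full rotations of their phase difference. Such mixed oscillations have been found numerically at strong adaptivity. We ask which learning rules retain them when the adaptivity $a$ is weak, and give a complete answer in terms of the phase-lag $\alpha$ and the adaptation shift $\beta$. If $\sin2\alpha\sin2\beta=0$, neither periodic mixed oscillations nor chaos occur at any adaptivity. For all other rules, and $|a|$ below an explicit bound, the sign of $a\cos\alpha\cos\beta$ decides. If it is positive, every periodic oscillation is a pure rotation. If it is negative, then for an interval of frequency mismatches and sufficiently slow adaptation, a topological horseshoe realizes every sequence of librations and rotations. For these rules the least adaptivity that allows chaos is positive at each adaptation rate, but tends to zero with that rate. As $a\to0$, we locate a window of such mismatches whose width is an explicit multiple of $a^4$. The proofs are analytical. Chaos here means positive topological entropy; we do not claim that the horseshoe is attracting.
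\end{abstract}

\maketitle

\begin{quotation}
Two phase oscillators with constant coupling either lock or drift. If their coupling strengths learn from their phases, the phase difference can also swing back and forth, slip by a full turn, and combine the two motions irregularly. One might expect that this requires large changes in the coupling. We prove that arbitrarily small changes suffice, provided that they are slow, have the appropriate sign, and act near the edge of locking. The only exceptions are the rules for which the dynamics is planar.
\end{quotation}

\section{Introduction}

Phase oscillators with adaptive coupling are a basic model for the interplay of synchronization and synaptic plasticity~\cite{Seliger,Aoki}. Two oscillators and their two coupling strengths already form a three-dimensional flow, and simulations show that it can be chaotic~\cite{Aoki,Kasatkin,Emelianova}.

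J\"uttner and Martens~\cite{JM} introduced an adaptivity parameter $a$ that connects this flow to the classical Kuramoto model at $a=0$. For phase-lag $\alpha=-\pi/10$, adaptation shift $\beta=\pi/4$ and $a=-1.9425$, they found periodic and chaotic \emph{mixed oscillations}, made up of librations and rotations of the phase difference. Different patterns appeared at different frequency mismatches. For the other rules they examined, including $\alpha=+\pi/10$ with the same $\beta$, the only stable states reported were locking and drift.

Their parameterization raises a question: \emph{how close to the classical Kuramoto model can mixed oscillations occur, and for which learning rules?} We show that weak adaptivity leaves just two possibilities. Either there is no periodic mixed oscillation at any mismatch and adaptation rate, or, for suitable mismatch and slow adaptation, all patterns coexist. The second case occurs exactly when $a\cos\alpha\cos\beta<0$ and $\sin\alpha\sin\beta\ne0$. To our knowledge, this is also the first proof of chaos in the model.

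The chaotic orbits are canards, i.e., they follow a repelling locked branch for a long time. That canards can generate horseshoes is known~\cite{PPZ,Kstiction}. Our main task is to decide when this model has the required geometry.

Sec.~\ref{sec:model} gives the model and definitions. Sec.~\ref{sec:analysis} states and proves the classification, starting with the cases of simple dynamics. Sec.~\ref{sec:discussion} compares it with earlier work. The passage from a singular cycle to a horseshoe is proved in Appendix~\ref{app}.

\section{Model}\label{sec:model}

\subsection{Two oscillator model}

The phase difference $\phi\in\T=\R/2\pi\mathbb Z$ and the coupling strengths obey~\cite{JM}
\begin{subequations}\label{eq:model}
\begin{align}
\dot\phi&=\omega+\tfrac12\kappa_{12}\sin(\alpha-\phi)-\tfrac12\kappa_{21}\sin(\alpha+\phi),\\
\dot\kappa_{12}&=\epsilon(1+a\cos(\beta+\phi)-\kappa_{12}),\\
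\dot\kappa_{21}&=\epsilon(1+a\cos(\beta-\phi)-\kappa_{21}),
\end{align}
\end{subequations}
with frequency mismatch $\omega$ and adaptation rate $\epsilon>0$. For $\Sigma=\kappa_{12}+\kappa_{21}$ and $\Delta=\kappa_{12}-\kappa_{21}$ this reads
\begin{subequations}\label{eq:sumdiff}
\begin{align}
\dot\phi&=\omega-\tfrac12\Sigma\cos\alpha\sin\phi+\tfrac12\Delta\sin\alpha\cos\phi,\\
\dot\Sigma&=\epsilon(2+2a\cos\beta\cos\phi-\Sigma),\\
\dot\Delta&=-\epsilon(2a\sin\beta\sin\phi+\Delta).
\end{align}
\end{subequations}
The orbits that are bounded for all $t\in\R$ form the compact global attractor $\B$. On $\B$ both coupling strengths lie within $|a|$ of the non-adaptive value $1$. By \emph{entropy} we mean the topological entropy of the flow on $\B$.

\subsection{Mixed oscillations and mixed horseshoes}

Consider a non-constant periodic orbit and lift $\phi$ to $\R$. The orbit is a \emph{libration} if the lifted phase is periodic. Otherwise it is a \emph{mixed oscillation} if $\dot\phi$ changes sign, and a \emph{pure rotation} if it does not.

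Let $P$ be the first return map to a section $\Pi=\{\phi=\pin,\ \dot\phi>0\}$. A \emph{mixed horseshoe} is a $P$-invariant set $\Omega_0\cup\Omega_1\subset\Pi$, with $\Omega_0,\Omega_1$ compact and disjoint, on which $P$ and the return time are continuous, and such that:
\begin{enumerate}
\item between a point of $\Omega_j$ and its return, the lifted phase advances by $2\pi j$;
\item for every $(j_n)\in\{0,1\}^{\mathbb Z}$ there is a point $z$ with $P^n(z)\in\Omega_{j_n}$ for all $n$;
\item if $(j_n)$ is periodic, $z$ can be chosen periodic with the same period.
\end{enumerate}
Thus $0$ codes a libration and $1$ a rotation. Every finite word containing both symbols is realized by a mixed oscillation. Since $P$ has the full shift as a factor and the return times are bounded, the entropy is positive.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
\textup{(a)} If $\sin2\alpha\sin2\beta=0$, then for all $a,\omega,\epsilon$, Eqs.~\eqref{eq:model} have no mixed oscillation and zero entropy.

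Suppose instead that $\sin2\alpha\sin2\beta\ne0$ and
\begin{equation}\label{eq:weak}
0<|a|\le\frac{|\cos\beta|}{8\,(|\cos\beta|+|\tan\alpha\sin\beta|)^2}.
\end{equation}

\textup{(b)} If $a\cos\alpha\cos\beta>0$, then for all $\omega,\epsilon$, every non-constant periodic orbit is a pure rotation.

\textup{(c)} If $a\cos\alpha\cos\beta<0$, then for each $\omega$ in some open interval there is a mixed horseshoe for all sufficiently small $\epsilon$.

\textup{(d)} For each $\epsilon$ there is $\underline a(\epsilon)>0$ such that, for $|a|<\underline a(\epsilon)$ and all $\omega$, there is no mixed oscillation and the entropy is zero.
\end{theorem}

Let $a_c(\epsilon)$ be the infimum of those $|a|$ for which some $\omega$ gives positive entropy. By (c) and (d), whenever $\sin2\alpha\sin2\beta\neq0$,
\[
a_c(\epsilon)>0\ \text{ for all }\epsilon>0,\qquad \lim_{\epsilon\to0}a_c(\epsilon)=0 .
\]

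\subsection{Planar cases ($\sin2\alpha\sin2\beta=0$)}

We prove (a). If $\sin\beta=0$, then $\Delta=0$ on $\B$; if $\cos\beta=0$, then $\Sigma=2$ on $\B$. If $\sin\alpha=0$ or $\cos\alpha=0$, then $\Delta$ or $\Sigma$, respectively, drops out of the other two equations in \eqref{eq:sumdiff}, and on $\B$ it is determined by the past of $\phi$. In each case $\B$ projects injectively onto a compact invariant set of a flow on $\T\times\R$. Flows on compact surfaces have zero entropy~\cite{Young}, and a cutoff away from this set reduces to that situation.

A periodic orbit with nonzero winding number projects to a simple closed curve, which separates the cylinder. If $c$ is a regular value of $\phi$ on this curve, the crossings along the line $\{\phi=c\}$ therefore alternate in direction. But $\dot\phi$ is an affine function on that line, so there are at most two crossings. Their signed count is nonzero. Hence there is exactly one, and it has the sign of the winding number. Regular values are dense, so $\dot\phi$ never has the opposite sign.\qed

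\subsection{Reduction of the remaining cases}

From now on $\sin2\alpha\sin2\beta\ne0$. By the symmetry $(a,\alpha,\phi)\mapsto(-a,\alpha+\pi,\phi+\pi)$ we may assume $\cos\alpha>0$. We multiply time by $\cos\alpha$ and divide $\omega$ and $\epsilon$ by it, keeping their names. Put $W=(X,Y)=\frac12(\Sigma,-\Delta\tan\alpha)$ and
\[
p=a\cos\beta,\qquad q=a\tan\alpha\sin\beta,\qquad m=|p|+|q|.
\]
Then
\begin{subequations}\label{eq:XY}
\begin{align}
\dot\phi&=\nu:=\omega-X\sin\phi-Y\cos\phi,\label{eq:phase}\\
\dot X&=\epsilon(1+p\cos\phi-X),\\
\dot Y&=\epsilon(q\sin\phi-Y).
\end{align}
\end{subequations}
The sign in Theorem~\ref{thm:main} is that of $p$. Condition \eqref{eq:weak} becomes $0<8m^2\le|p|$, which implies $m\le1/8$. On $\B$ we have $|X-1|+|Y|\le m$. The symmetry $(\phi,Y,\omega)\mapsto-(\phi,Y,\omega)$ lets us take $\omega\ge0$.

Let $\Lambda=X\cos\phi-Y\sin\phi=-\partial_\phi\nu$, and define
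\begin{align*}
g(\phi)&=\sin\phi+(p+q)\sin\phi\cos\phi,\\
h(\phi)&=\cos\phi+p\cos^2\phi-q\sin^2\phi,\\
b(\phi)&=g'(\phi)-h(\phi)=q\cos^2\phi-p\sin^2\phi .
\end{align*}
In the global coordinates $(\phi,\nu,\Lambda)$, the system is a pendulum with a dynamic friction coefficient:
\begin{subequations}\label{eq:pend}
\begin{align}
\dot\phi=\nu,\qquad\dot\nu&=-(\Lambda+\epsilon)\nu+\epsilon(\omega-g(\phi)),\\
\dot\Lambda&=\nu^2-\omega\nu+\epsilon(h(\phi)-\Lambda).
\end{align}
\end{subequations}
Each root $\phi_0$ of $g=\omega$ gives an invariant line $\{\phi=\phi_0,\nu=0\}$. All orbits on it tend to the locked state $\Lambda=h(\phi_0)$, whose characteristic polynomial is
\begin{equation}\label{eq:char}
(\lambda+\epsilon)\big(\lambda^2+(\epsilon+h(\phi_0))\lambda+\epsilon g'(\phi_0)\big).
\end{equation}

\subsection{Weak adaptivity without mixed oscillations}

\begin{lemma}\label{lem:small}
If $0<m\le1/8$ and $0\le\omega\le1-3m$, every recurrent orbit is an equilibrium.
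\end{lemma}

\begin{proof}
Recurrent orbits lie in $\B$. The set $|\sin\phi-\omega|\le m$ consists of two arcs. Off these arcs, $\nu$ has the sign of $\omega-\sin\phi$, so the phase moves towards the arc with $\cos\phi>0$ and cannot come back. A recurrent orbit thus stays in one arc. There $|\sin\phi|\le1-2m$, so $|\cos\phi|\ge\sqrt{2m}\ge4m$. Hence $\Lambda$ has constant sign and $|\Lambda|\ge3m$.

Let $M=\sup_t|\nu|$. From $\ddot X=-\epsilon(p\nu\sin\phi+\dot X)$ we get $|\dot X|\le|p|M$, and likewise $|\dot Y|\le|q|M$. Now $\nu$ is a bounded solution on $\R$ of
\[
\dot\nu=-\Lambda\nu-\dot X\sin\phi-\dot Y\cos\phi ,
\]
so $M\le mM/(3m)$. Therefore $M=0$.
\end{proof}

\subsubsection{Positive sign ($p>0$)}

We prove (b). Suppose that $\nu$ vanishes somewhere on a non-constant periodic orbit. By Lemma~\ref{lem:small}, $\omega>1-3m$, so $\nu>0$ outside the arc $A=\{\sin\phi>1-4m\}$. The orbit avoids the invariant lines, so by \eqref{eq:pend} the zeros of $\nu$ are simple. Hence at some time $t_0$ the phase has a strict local maximum $\theta\in A$, with $g(\theta)>\omega$.

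The lifted phase cannot leave $A$ downwards. By periodicity it therefore returns to $\theta$ at a first time $t_1>t_0$. In between it stays in $A$ and below $\theta$, and $\nu(t_1)\ge0$.

The function $\rho=\omega-X\sin\theta-Y\cos\theta$ equals $\nu$ at $t_0$ and $t_1$. It satisfies $\dot\rho=\epsilon(f(\phi)-\rho)$, where
\[
f(\phi)=\omega-(1+p\cos\phi)\sin\theta-q\sin\phi\cos\theta .
\]
On $A$ we have $\cos^2\phi<8m$, and so
\begin{align*}
f'(\phi)&=p\sin\phi\sin\theta-q\cos\phi\cos\theta\\
&>p(1-8m)-8m|q|=p-8m^2\ge0 .
\end{align*}
Thus $f(\phi)\le f(\theta)=\omega-g(\theta)<0$ on $[t_0,t_1]$. As $\rho(t_0)=0$, this gives $\nu(t_1)=\rho(t_1)<0$, a contradiction.\qed

\subsubsection{Fixed adaptation rate}

We prove (d). Lemma~\ref{lem:small} covers $\omega\le1-3m$, so let $\omega>1-3m$. Put $\delta=\epsilon^2/32$ and assume $3m\le\delta$, so that $\tilde\omega:=\omega+2\delta\ge1+\delta$. Introduce the angle $\chi=\int d\phi/n$, where $n=1-\sin\phi/\tilde\omega$. Then
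\[
\dot\chi=\tilde\omega-\frac{2\delta}{n}-\frac{(X-1)\sin\phi+Y\cos\phi}{n}.
\]
We have $|\partial_\chi(1/n)|=|\cos\phi|/(\tilde\omega-\sin\phi)\le(2\delta)^{-1/2}$, so the middle term is Lipschitz in $\chi$ with constant $\epsilon/4$. Also $\delta/(1+\delta)\le n\le2$.

For two lifted solutions in $\B$, let $\xi$ and $\zeta$ be their distances in $\chi$ and in $W$. With a constant $K$ depending only on $\epsilon$,
\[
|\dot\xi|\le(\epsilon/4+Km)\xi+K\zeta,\qquad\dot\zeta\le Km\xi-\epsilon\zeta .
\]
Let $\gamma=\epsilon/(4K)$, and take $m$ so small that $Km<\frac\epsilon4\min(1,\gamma)$. Then $\dot\zeta\le-\frac34\epsilon\zeta$ where $\zeta\ge\gamma\xi$, and $\dot\xi>-\frac34\epsilon\xi$ where $\zeta=\gamma\xi>0$. So the inequality $\zeta>\gamma\xi$ persists backwards in time and forces $\zeta\to\infty$ as $t\to-\infty$. This is impossible in $\B$.

It follows that $\phi$ is injective on $\B$. The flow on $\B$ is then conjugate to a flow on a closed subset of the circle. It has zero entropy, and $\phi$ is monotone along each orbit.\qed

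\subsection{Mixed horseshoes for slow adaptation}\label{sec:canard}

\subsubsection{Singular canard cycles}

With slow time $\tau=\epsilon t$ and $v=\phi_\tau=\nu/\epsilon$, Eqs.~\eqref{eq:pend} become
\begin{subequations}\label{eq:slow}
\begin{align}
\epsilon v_\tau&=\omega-g(\phi)-(\Lambda+\epsilon)v,\label{eq:slowv}\\
\Lambda_\tau&=h(\phi)-\Lambda-\omega v+\epsilon v^2 .
\end{align}
\end{subequations}
Let $\omega>0$. For frozen $W$ with $|W|>\omega$, Eq.~\eqref{eq:phase} has one attracting and one repelling equilibrium, with $\Lambda=\pm(|W|^2-\omega^2)^{1/2}$. These form the attracting and repelling sheets of the surface $\nu=0$. Setting $\epsilon=0$ in \eqref{eq:slow} gives the \emph{reduced flow} on this surface.

A curve $\Lambda=L(\phi)$, $v=V(\phi)$ solves the reduced equations if
\begin{equation}\label{eq:LV}
LV=\omega-g,\qquad L'=-\omega+(h-L)/V,
\end{equation}
where primes denote $d/d\phi$. The couplings along it are
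\[
W_c(\phi)=(\omega\sin\phi+L\cos\phi,\ \omega\cos\phi-L\sin\phi).
\]
A \emph{singular canard cycle} is a smooth solution of \eqref{eq:LV} on a compact interval $I$ of length less than $2\pi$, with interior points $\phi_-<\phi_0<\phi_+$, such that:
\begin{enumerate}
\item[(C1)] on $I$ we have $V>0$ and $\omega V>L$, and $L$ has the sign of $\phi_0-\phi$;
\item[(C2)] $W_c(\phi_+)=W_c(\phi_-)$, and as $\phi$ passes $\phi_+$, the point $W_c(\phi)$ crosses strictly from one side to the other of the arc traced by $W_c$ near $\phi_-$.
\end{enumerate}
The solution starts on the attracting sheet at $\phi_-$ and passes to the repelling sheet at $\phi_0$. At $\phi_+$ the couplings have regained their initial values. The phase can now fall back to $\phi_-$ or slip forward to $\phi_-+2\pi$. Both jumps end at the same point of phase space, so the choice can be repeated.

\begin{proposition}\label{prop}
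If a singular canard cycle exists, then Eqs.~\eqref{eq:XY} have a mixed horseshoe for all sufficiently small $\epsilon$.
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsubsection{Existence of the cycles}

The next result does not require weak adaptivity.

\begin{theorem}\label{thm:exist}
Let $pq\ne0$, and suppose that $h$ has a simple zero $\phi_*$ with $b(\phi_*)>0$. Then there is an open interval with endpoint $\omega_*=|q\tan\phi_*|$ such that, for each $\omega$ in it, Eqs.~\eqref{eq:XY} have a mixed horseshoe for all sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}
Since $h$ is a polynomial in $\cos\phi$ and the zero is simple, $\sin\phi_*\ne0$. Since $q\neq0$, also $\cos\phi_*\ne0$. The identity $g\cos\phi=(h+q)\sin\phi$ gives $g(\phi_*)=q\tan\phi_*$. Replacing $\phi_*$ by $-\phi_*$ if necessary, we have $g(\phi_*)=\omega_*>0$. As $g'(\phi_*)=b(\phi_*)>0$, we may parameterize $\omega$ near $\omega_*$ by $\omega=g(\phi_0)$, with $\phi_0$ near $\phi_*$.

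\emph{The canard.} Multiplied by $-\Lambda$, the reduced vector field in the $(\phi,\Lambda)$ plane is
\begin{equation}\label{eq:desing}
\big(g-\omega,\ \ \Lambda(\Lambda-h)-\omega(g-\omega)\big).
\end{equation}
It vanishes at $(\phi_0,0)$, with eigenvalues $g'(\phi_0)>0$ and $-h(\phi_0)\approx0$. The strong unstable manifold is an analytic graph $\Lambda=L(\phi)$ over a fixed interval $I$ around $\phi_*$. It depends smoothly on $\phi_0$, and its slope at $\phi_0$ is $-\omega g'/(g'+h)<0$. Thus $V=(\omega-g)/L$ is analytic, with value $(g'+h)/\omega>0$ at $\phi_0$. Invariance of the graph gives \eqref{eq:LV}. After shrinking $I$, both (C1) and $L'<0$ hold for all $\phi_0$ close to $\phi_*$.

\emph{A coordinate for the couplings.} Because $pq\ne0$, we can define
\[
\eta(W)=1-\frac{X-1}{p}\cos\phi_0-\frac Yq\sin\phi_0 .
\]
By \eqref{eq:XY}, $\eta_\tau=1-\cos(\phi-\phi_0)-\eta$. Writing $\eta_c=\eta\circ W_c$, we get
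\begin{equation}\label{eq:eta}
V\eta_c'=1-\cos(\phi-\phi_0)-\eta_c .
\end{equation}
The vector $e=(\cos\phi_0,-\sin\phi_0)$ is tangent to the circle $|W|=\omega$ at $W_c(\phi_0)$. The derivative of $\eta$ along $e$ is $-b(\phi_0)/(pq)\neq0$. So for small $I$, the pair $(|W|,\eta)$ is a coordinate system near $W_c(I)$. The locked state has $W=W_c(\phi_0)+h(\phi_0)e$ and $\eta=0$, whence
\begin{equation}\label{eq:eta0}
\eta_c(\phi_0)=\frac{b(\phi_0)h(\phi_0)}{pq}.
\end{equation}

\emph{Closing the cycle.} For small $\lambda>0$ define $\phi_\pm(\lambda)$ by $L(\phi_\pm)=\mp\lambda$. Both points have $|W_c|^2=\omega^2+\lambda^2$. Therefore (C2) holds at any isolated zero where the analytic function
\[
F(\lambda)=\eta_c(\phi_+(\lambda))-\eta_c(\phi_-(\lambda))
\]
changes sign.

If $\phi_0=\phi_*$, Eqs.~\eqref{eq:eta} and \eqref{eq:eta0} give
\[
\eta_c(\phi)=\frac{(\phi-\phi_*)^3}{6V(\phi_*)}+O\big((\phi-\phi_*)^4\big).
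\]
So $F(\lambda_1)>0$ for some small $\lambda_1>0$, and this persists for nearby $\phi_0$. Now take $\phi_0$ on the side of $\phi_*$ where
\begin{equation}\label{eq:side}
pq\,h(\phi_0)>0 .
\end{equation}
Then $\eta_c(\phi_0)>0$, and hence $\eta_c'(\phi_0)<0$ by \eqref{eq:eta}. Thus $F<0$ near $\lambda=0$, and $F$ changes sign in $(0,\lambda_1)$. Proposition~\ref{prop} applies.
\end{proof}

\paragraph{Weak adaptivity.}
We prove Theorem~\ref{thm:main}(c). Let $p<0$ and $8m^2\le|p|$. Since $|h-\cos\phi|\le m$, there is a zero $\phi_*\in(0,\pi)$ with $|\cos\phi_*|\le m$. It is simple, because $h'=-\sin\phi\,(1+2(p+q)\cos\phi)$. Finally $b(\phi_*)\ge|p|-m^3>0$, so Theorem~\ref{thm:exist} applies. This completes the proof of Theorem~\ref{thm:main}.\qed

\paragraph{The rules $\beta=\pi/4$, $\alpha=\pm\pi/10$.}
With $c=\cos\phi$ we have $h=(p+q)c^2+c-q$ and $b=(p+q)c^2-p$. If $p\le q<0$, then $h$ changes sign between $c=-\sqrt{p/(p+q)}$ and $c=0$, and $b>0$ in between. If $-1<p<0<q$, then $h$ changes sign between $c=0$ and $c=1$, and $b>0$ everywhere. For the two rules singled out in Ref.~\onlinecite{JM}, Theorem~\ref{thm:exist} therefore covers every $a<0$ when $\alpha=\pi/10$, and $-\sqrt2<a<0$ when $\alpha=-\pi/10$.

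\subsubsection{A window of mismatches as $a\to0$}

\begin{theorem}\label{thm:window}
Fix $q/p\ne0$ and $0<\sigma<4\ln2-2$. For every $p<0$ close enough to $0$, Eqs.~\eqref{eq:XY} with
\[
\omega=\omega_*-\sigma p^3q
\]
have a mixed horseshoe for all sufficiently small $\epsilon$. Here $\omega_*=g(\phi_*)$, and $\phi_*$ is the zero of $h$ near $\pi/2$.
\end{theorem}

In the units of Eqs.~\eqref{eq:model}, this window has width
\[
(4\ln2-2)\,a^4\,|\sin\alpha\sin\beta\cos^3\beta| .
\]

\begin{proof}
Within $O(p)$ of $\pi/2$, both $g''$ and $h'$ tend to $-1$ as $p\to0$. Also $g'(\phi_*)\sim|p|$ and $\omega\to1$. So $g=\omega$ has a root with $\phi_0-\phi_*\sim\sigma p^2q$. Then $h(\phi_0)\sim-\sigma p^2q$, and \eqref{eq:eta0} gives $\eta_c(\phi_0)\sim\sigma p^2$.

Put $\phi-\phi_0=2|p|x$ and $\Lambda=2|p|y$. In these coordinates the field \eqref{eq:desing}, divided by $|p|$, converges with all derivatives on compact sets to
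\[
\big(x(1-x),\ \ 2y(y+x)-x(1-x)\big).
\]
The strong unstable manifold of the origin for this field is $y=-x$, $x<1$. Hence, on any interval $|x|\le x_1<1$, we have the $C^1$ limits
\[
L/|p|\to-2x,\qquad V/|p|\to1-x .
\]
In particular $(\omega V-L)/|p|\to1+x>0$, so (C1) and $L'<0$ hold there. Moreover $W_c\to(1,0)$ and $p\eta\to1-X-(p/q)Y$, so $(|W|,\eta)$ are coordinates on a fixed neighborhood of $(1,0)$.

By \eqref{eq:eta}, $\eta_c/p^2$ converges to the solution of $(1-x)E_x=4x^2-2E$ with $E(0)=\sigma$, namely
\[
E(x)=(1-x)^2\big(\sigma-4\ln(1-x)\big)-4x+6x^2 .
\]
Thus $F(2|p|x)/p^2\to E(x)-E(-x)$. This limit is $-4\sigma x+O(x^3)$ near $x=0$, and it tends to $4(4\ln2-2-\sigma)>0$ as $x\to1$. Choosing $x_1$ close to $1$, we find that $F$ changes sign for small $|p|$. Proposition~\ref{prop} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

For every rule with $\sin2\alpha\sin2\beta\ne0$, all patterns of librations and rotations can occur while the coupling strengths stay arbitrarily close to $1$. By Theorem~\ref{thm:main}, this requires both the sign $a\cos\alpha\cos\beta<0$ and slow adaptation.

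The sign of the phase-lag, which changed the picture markedly in Ref.~\onlinecite{JM}, plays a different role. By \eqref{eq:char}, $\omega_*$ is the limit of a Hopf bifurcation as $\epsilon\to0$, and \eqref{eq:side} tells us on which side of it our horseshoes lie. For $\sin2\alpha\sin2\beta>0$ they coexist with a stable locked state at $\phi_0$, which can conceal them in simulations. For $\sin2\alpha\sin2\beta<0$ that state is unstable.

Earlier evidence for chaos in two adaptive oscillators is numerical~\cite{Aoki,Kasatkin,Emelianova,JM}. For slow adaptation, Thiele \emph{et al.}~\cite{Thiele} derived a planar flow for the two couplings, which cannot be chaotic. That reduction retains attracting locked states and averaged drift, so it does not see our orbits, which also use the repelling sheet. Slow chaos has been reported for larger networks~\cite{Sales}, periodic bursts of phase slips for two oscillators with delay~\cite{Wang}, and collective canards for adaptively coupled rotators~\cite{Ciszak}.

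The geometry we use has several precedents. Canards with two slow variables are treated in Ref.~\onlinecite{SW}, and their two ways of jumping near a saddle-node on an invariant circle appear in parabolic bursting~\cite{DKR}. Pokrovskii and co-workers~\cite{PPZ,PRSZ} obtained periodic and chaotic canards from crossings of the type (C2) by degree theory. Kristiansen constructed a canard horseshoe in a friction oscillator~\cite{Kstiction}, and studied the birth of strong canard cycles at a singular Hopf bifurcation~\cite{Kdud}. Proposition~\ref{prop} is a version of these mechanisms on the cylinder. Its proof uses a maximum principle that treats folded saddles and folded nodes alike. What is specific to the present model is the pair of identities \eqref{eq:eta} and \eqref{eq:eta0}, which produce the cycles for every non-planar rule, together with the converse statements.

The horseshoes also occur in the network of Ref.~\onlinecite{JM} for every even $N$. For two equal groups of identical oscillators, the two-cluster states with weights $1+a\cos\beta$ inside each group obey exactly Eqs.~\eqref{eq:model}.

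Several questions remain. We have not quantified how small $\epsilon$ must be, and our results do not verify the chaotic attractor observed at $\epsilon=0.2$ in Ref.~\onlinecite{JM}. We do not know the rate at which $a_c(\epsilon)$ vanishes, or whether chaotic \emph{attractors} exist at arbitrarily weak adaptivity. Finally, Theorem~\ref{thm:main}(b) excludes periodic librations and mixed oscillations, but it leaves open chaotic drift with a monotone phase.

\section{Data availability}
All results are analytical and use no data.

\appendix

\section{From a singular cycle to a horseshoe}\label{app}

We use the following theorem on stretching along paths~\cite{PZ,Pireddu}.

\medskip\noindent
\emph{Let $Q$ be a closed rectangle with two disjoint closed boundary arcs $Q_\pm$. Let $K_0,K_1\subset Q$ be disjoint and compact, and let $P:K_0\cup K_1\to Q$ be continuous. Suppose that, for $j=0,1$, every path in $Q$ from $Q_-$ to $Q_+$ has a subpath in $K_j$ whose image joins $Q_-$ and $Q_+$. Then every sequence in $\{0,1\}^{\mathbb Z}$ is the itinerary of a full orbit of $P$, and every periodic sequence is the itinerary of an orbit with the same period.}
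\medskip

To prove Proposition~\ref{prop}, we measure the deviation from the singular solution, for $v>0$ and $\phi\in I$, by
\[
w=1-V(\phi)/v,\qquad \ell=\Lambda-L(\phi).
\]
By (C1) there are $k>0$ and $w_0\in(0,\frac12)$ such that $\omega-L/v\ge2k$ whenever $|w|\le w_0$. Fix $\pin\in(\phi_-,\phi_0)$; this defines the section $\Pi$. We will choose an interval $J$, then a small $d>0$, and finally $\epsilon\ll d$. Constants in $O(\cdot)$ are independent of $d$ and $\epsilon$, while $o(1)$ refers to $\epsilon\to0$ at fixed $d$.

\paragraph{The singular return.}
For $\phi_e$ near $\phi_+$, start the reduced flow at the point of the attracting sheet with $W=W_c(\phi_e)$. If $\phi_e=\phi_+$, this orbit is the singular solution from $\phi_-$ onwards. So for $\phi_e$ in a small closed interval $J$ centered at $\phi_+$, it reaches $\pin$ with $\Lambda>0$ and $|w|<w_0/2$ throughout. Let $H(\phi_e)$ be the value of $w$ on arrival.

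On the attracting sheet $w=1-\Lambda/L$. By uniqueness, the sign of $w$ is constant along these reduced orbits. By (C2), if $J$ is small, $H$ therefore takes nonzero values of opposite signs at the two ends of $J$. We take $J$ to the right of $\phi_0$, and fix an interior point $\pout$ of $I$ to the right of $J$.

\paragraph{A maximum principle.}
With $\phi$ as the independent variable, Eqs.~\eqref{eq:slow} and \eqref{eq:LV} give
\begin{align}
\epsilon v'&=-\ell-Lw-\epsilon,\label{eq:A1}\\
\ell'&=-\ell/v-(L'+\omega)w+\epsilon v.\label{eq:A2}
\end{align}
Differentiating \eqref{eq:A1} and eliminating $\ell$, we obtain
\begin{equation}\label{eq:A3}
\epsilon\Big(v''+\frac{v'+1}{v}+v\Big)+Lw'=\Big(\omega-\frac Lv\Big)w .
\end{equation}
Recall that $v=V/(1-w)$. Where $w'=0$ and $|w|\le w_0$, the left side equals $\epsilon Vw''/(1-w)^2+O(\epsilon)$. Hence
\begin{equation}\label{eq:max}
w'=0,\quad d\le|w|\le w_0\quad\Longrightarrow\quad ww''>0 .
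\end{equation}

By \eqref{eq:A1}, $(w,w')$ are coordinates on $\Pi$. Define
\begin{align*}
Q&=\{|w|\le d,\ |w'|\le1\}\subset\Pi,\\
Q_\pm&=\{w=\pm d,\ 0\le\pm w'\le1\}.
\end{align*}
An orbit from $Q$ stays in the tube $\{\pin\le\phi\le\pout,\ |w|\le d\}$ until it first meets the closed set
\[
\{w=d,\,w'\ge0\}\cup\{w=-d,\,w'\le0\}\cup\{\phi=\pout\}.
\]
By \eqref{eq:max} it then leaves the tube immediately. Closedness makes the exit time lower semicontinuous, and immediate exit makes it upper semicontinuous (Wa\.zewski's argument~\cite{Conley}). So the exit point is a continuous function on $Q$. We write $\phi_e$ for its phase.

On $Q$, Eq.~\eqref{eq:A1} gives $\ell=O(d)$, and by \eqref{eq:A2} this remains true in the tube. Since also $\nu=O(\epsilon)$ there, at the exit point
\begin{equation}\label{eq:exit}
W=W_c(\phi_e)+O(d).
\end{equation}

\paragraph{The jump.}
Consider an orbit that exits with $\phi_e\in J$ and $w=sd$, where $s=\pm1$. By \eqref{eq:max}, $sw'\ge0$ as long as $|w|\le w_0$ and $\phi\in I$. As $L<0$ here, Eq.~\eqref{eq:A3} yields
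\[
\epsilon s\,(v'+\ln v)'\ge kd .
\]
At the exit point $sv'$ is bounded below, and $v$ and $\ln v$ are bounded while $|w|\le w_0$. Integrating twice shows that $|w|$ reaches $w_0$ after an advance of $O(\sqrt{\epsilon/d})$ in $\phi$ and in $\tau$. At that moment $v=V_e/(1-sw_0)+o(1)$, where $V_e=V(\phi_e)$. Hence
\[
u:=s(v-V_e)-\tfrac13w_0V_e\ge\tfrac14w_0V_e .
\]

Choose a small $\delta>0$, independent of $d$, $\epsilon$ and $\phi_e$, with $\phi_e-\delta>\pin$, such that the box $|\phi-\phi_e|\le\delta$, $|W-W_c(\phi_e)|\le\delta$ has
\[
\Lambda+\epsilon\le-\delta,\qquad\Big|\frac{\omega-g}{\Lambda+\epsilon}-V_e\Big|\le\tfrac13w_0V_e .
\]
For $d\ll\delta$ the orbit is in this box, where \eqref{eq:slowv} gives $\epsilon u_\tau\ge\delta u$. Since $W_\tau$ is bounded, the orbit leaves the box through $\phi=\phi_e+s\delta$ within slow time $O(\epsilon|\ln\epsilon|)$, and \eqref{eq:exit} still holds.

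The repelling equilibrium of the frozen equation \eqref{eq:phase} lies within $O(d)$ of $\phi_e$. So the phase is now at least $\delta/2$ away from it, on the side $s$. By regular perturbation, it moves with $s\dot\phi>0$, in bounded time $t$, into a small neighborhood of the attracting sheet. It arrives near $\phi_-$ if $s=-1$, and near $\phi_-+2\pi$ if $s=1$.

\paragraph{The return.}
By Fenichel's theorem~\cite{Fenichel}, a compact piece of the attracting sheet continues to a locally invariant graph $\phi=\Phi(W,\epsilon)$. This graph is $C^4$ up to $\epsilon=0$, and attracts nearby orbits exponentially in $t$ at a rate independent of $\epsilon$. On it, $v$, $v_\tau$ and $v_{\tau\tau}$ are bounded and tend to their reduced values. Off it, they are smooth functions of $(\phi,W,\epsilon)$ divided by at most $\epsilon^3$. After slow time $\sqrt\epsilon$ our orbit is closer to the graph than any power of $\epsilon$, so the same bounds and limits hold for it.

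By \eqref{eq:exit}, it then follows the singular return with error $O(d)+o(1)$, and meets $\Pi$ transversally with
\begin{equation}\label{eq:ret}
w=H(\phi_e)+O(d).
\end{equation}
The only earlier passage through $\phi=\pin$ is a transversal one with $\dot\phi<0$, during a backward jump. So this is the first return $P$, and it and its return time depend continuously on the initial point. The lifted phase has advanced by $0$ if $s=-1$, and by $2\pi$ if $s=1$.

At the return point $v'$ and $v''$ are bounded and $L>0$, so \eqref{eq:A3} gives
\[
w'=\frac{\omega-L/v}{L}\,w+O(\epsilon),
\]
with a coefficient between two positive constants. Thus the return lies in $Q$ if $|w|\le d$, and in $Q_\pm$ if $w=\pm d$.

\paragraph{Stretching.}
Let $K_0$ (respectively $K_1$) consist of the points of $Q$ that exit with $\phi_e\in J$ and $s=-1$ (respectively $s=1$), and return with $|w|\le d$. These sets are compact and disjoint, and $P$ maps them continuously into $Q$.

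Along a path from $Q_-$ to $Q_+$, the exit value of $(\phi,w)$ moves continuously from $(\pin,-d)$ to $(\pin,d)$. It stays on the arc formed by the three sides $w=-d$, $\phi=\pout$ and $w=d$. For each $s$ there is therefore a subpath on which it remains in $J\times\{sd\}$ and runs from one end to the other.

If $d$ is small, \eqref{eq:ret} shows that on this subpath the return value of $w$ takes values below $-d$ and above $d$. A further subpath then lies in the corresponding $K_j$, and its image joins $Q_-$ and $Q_+$. The stretching theorem applies. Taking $\Omega_j$ to be the set of points of $K_j$ whose full $P$-orbit stays in $K_0\cup K_1$, we obtain a mixed horseshoe.\qed

\end{document}
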